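# Partial Bayes Factors Based on Rounded Parameter Estimates from Count Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Wald-type cost function of Jiang and Liu is interpreted through the posterior probability of a model given the parameter estimates. Estimates computed from counts have no density, and we ask how many of their digits can be conditioned on before this interpretation changes. We consider $n$ i.i.d. vectors of $m$ counts and a smooth estimating equation for $p<m$ parameters. The equation is linear in the counts, and its weights satisfy a curvature condition (for $p=1$, a nonzero Wronskian). There are two sharp thresholds for the rounding unit. Below order $n^{-(m+p)/(2p)}$, the estimate determines all $m$ totals with probability tending to one. Between orders $n^{-(r+1)/2}$ and $n^{-1/2}$, it carries only the information in its normal limit. The index $r\in[1,m/p]$ depends on rational relations among the weights and their derivatives, and no Diophantine assumption is needed. When the parameter determines the law of the data, and under moment, identifiability and prior conditions, we obtain the Bayes factor between correct models in both ranges. With few digits it is given by the original cost function. With many digits, or without rounding, it is given by the cost function of the optimally weighted estimator. In a one-parameter case between the thresholds we find a third limit, involving theta series.

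Keywords: Bayesian information criterion; Generalized estimating equations; Geometry of numbers; Local limit theorem; Model selection; Partial posterior; Wald statistic.

AMS classification codes: 62F15; 62F12; 60F05; 11J83

## 1 INTRODUCTION

A full likelihood is often unavailable when an asymptotically normal estimator $\hat\beta$ is easy to compute. For such problems Jiang and Liu (2002) select a model $M$ of dimension $d_M$ by minimizing the cost $C(M)=W(M)+d_M\log n$, where $W(M)$ is the Wald statistic. They relate this cost to the *partial posterior* $P(M\mid\hat\beta)$ by replacing the law of $\hat\beta$ with a normal density.

Asymptotic normality concerns only the leading digits of the estimation error, whereas conditioning uses all of them. The distinction matters for count data, for which $\hat\beta$ is a discrete variable with irregularly spaced values. *To how many digits can an estimate be conditioned on before the cost function ceases to describe the posterior, and what describes the posterior after that?*

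We answer this question for estimating equations that are linear in a vector of counts and whose weights satisfy a curvature condition. Beyond a sharp threshold, the digits of the estimate reveal every total that entered the equation (Theorem 1). Up to a second sharp threshold, which may equal the first, they reveal nothing beyond the normal limit (Theorem 2). Under further conditions on the model and the priors, the partial Bayes factor has different expansions in these two ranges (Theorem 3). In particular, conditioning on the unrounded value of an inefficient estimator produces the Wald statistic of the efficient one.

**Example** (*Repeated counts with random effects*). Subject $i$ contributes counts $Y_{i1},\dots,Y_{im}$, where $m\ge2$. Given a random effect $\theta_i$ with mean 1 and finite third moment, they are independent Poisson variables with means $\theta_ie^{\beta j}$. Let $S_j=\sum_iY_{ij}$. Quasi-likelihood with variance proportional to the squared mean gives the equation
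$$\sum_{j=1}^m je^{-bj}(S_j-ne^{bj})=0 .$$
Its root is a single number. When it is reported to an accuracy $o(n^{-(m+1)/2})$, that number determines $S_1,\dots,S_m$ with probability tending to one. If $e^\beta$ is irrational, the local normal approximation remains valid at every rounding unit $o(n^{-1/2})$ of larger order than this. If $e^\beta$ is rational, as under the hypothesis of no trend, it fails already below order $n^{-1}$.

Section 2 gives the two thresholds, and Section 3 derives the Bayes factors. Section 4 shows how to check the conditions, and Section 5 contains examples.

## 2 CONDITIONING ON A ROUNDED ESTIMATE

Let $Y_1,\dots,Y_n$ be i.i.d. in $\mathbb Z^m$ with mean $\mu(\beta_0)$, where $\beta_0\in\mathbb R^p$ and the dimensions $p<m$ are fixed. Put $S=\sum_iY_i$. We consider the equation
$$\Psi_S(b)=A(b)\{S-n\mu(b)\}=0, \tag{1}$$
where $A(b)$ is a $p\times m$ matrix of weights. Generalized estimating equations (Liang and Zeger, 1986) have this form when the subjects share a design and the working correlation is fixed. The estimator $\hat\beta$ is a function of $S$. It solves (1), or takes a dummy value if there is no solution.

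**Condition (A).** The functions $A$ and $\mu$ are infinitely differentiable, and $H=A(\beta_0)D$ is nonsingular, where $D=\nabla\mu(\beta_0)$. When $S/n$ is near $\mu(\beta_0)$, the estimator is the root near $\beta_0$. The vector $Y_1$ has a finite covariance matrix $\Sigma$, and the differences of its support points generate $\mathbb Z^m$.

Let $\tilde\beta$ be $\hat\beta$ rounded to the nearest point of $\varepsilon_n\mathbb Z^p$, with $\tilde\beta=\hat\beta$ if $\varepsilon_n=0$. We write $a_n\prec b_n$ for $a_n/b_n\to0$.

Two totals are hard to distinguish if their difference is nearly annihilated by the weights. To quantify this, let $\mathcal F$ be a subspace of $\mathbb R^m$, with an orthonormal basis given by the columns of $O$. Let $\omega_i(\mathcal F)$ be the lowest order of vanishing at $\beta_0$ among the $i\times i$ minors of $A(b)O$. We set $\omega_0=0$, and $\omega_i=\infty$ for $i>\dim\mathcal F$. Put
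$$g_i(\mathcal F)=\operatorname{codim}\mathcal F-\omega_i(\mathcal F),\qquad 0\le i\le p .$$

**Condition (B)** (*Curvature*). For every subspace $\mathcal F$ there is an $i$ with $g_i(\mathcal F)\ge(p-i)m/p$.

For $p=1$ this holds when $A(\beta_0),A'(\beta_0),\dots,A^{(m-1)}(\beta_0)$ are linearly independent; see Section 4.

Among the totals whose estimate rounds to $\tilde\beta$, let $\hat S$ be one closest to $n\mu(\tilde\beta)$. Finding $\hat S$ requires only $\tilde\beta$, $n$, $\varepsilon_n$ and equation (1).

**Theorem 1 (Recovery of the Totals).** *Assume (A) and (B). If $\varepsilon_n\prec n^{-(m+p)/(2p)}$, and in particular if $\varepsilon_n=0$, then $P(\hat S=S)\to1$. If $\varepsilon_n\succ n^{-(m+p)/(2p)}$, then every function of $\tilde\beta$ equals $S$ with probability tending to zero.*

Now define
$$U=n^{-1/2}\{S-n\mu(\beta_0)\},\quad X=\sqrt n(\hat\beta-\beta_0),\quad J=H^{-1}A(\beta_0),\quad V=J\Sigma J^T .$$
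Then $X=JU+o_p(1)$, and $V$ is the sandwich variance. Let $\phi_V$ be the $N(0,V)$ density, and let $\nu_x$ be the conditional law of $U^\circ\sim N(0,\Sigma)$ given $JU^\circ=x$. We say that $\tilde\beta$ is *locally normal* if
$$E\{f(U)\mid\tilde\beta\}=\nu_X(f)+o_p(1)\quad\text{for every bounded continuous }f. \tag{2}$$
This says that the reported estimate tells us as much about the totals as its normal limit would, and no more.

A subspace is *rational* if it is spanned by integer vectors. Define
$$r(\mathcal F)=\begin{cases}\infty,&g_p(\mathcal F)>0,\\ \max_{i<p}\,g_i(\mathcal F)/(p-i),&\text{otherwise.}\end{cases}$$
Let $r$ be the minimum of $r(\mathcal F)$ over rational $\mathcal F\ne\mathbb R^m$. Only finitely many values are possible, so the minimum is attained. We will see that $1\le r\le m/p$.

**Theorem 2 (Local Normality).** *Assume (A) and (B).*

*(i) If $n^{-(r+1)/2}\prec\varepsilon_n\prec n^{-1/2}$, then $\tilde\beta$ is locally normal, and*
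$$\sum_{b\in\varepsilon_n\mathbb Z^p}\left|P(\tilde\beta=b)-\varepsilon_n^p\,\phi_{V/n}(b-\beta_0)\right|\to0 . \tag{3}$$

*(ii) If $\varepsilon_n\prec n^{-(r+1)/2}$, then $\tilde\beta$ is not locally normal.*

Both theorems hold at every parameter value satisfying (A) and (B). A result for almost every value would not serve for model selection, because submodels have measure zero.

### 2.1 Related Works

Posteriors given a statistic were studied by Doksum and Lo (1990), by Clarke and Ghosh (1995) for sample means, and by Yuan and Clarke (2004). Johnson (2005) forms Bayes factors from the distributions of test statistics. Marin et al. (2014) obtain the order of the Bayes factor given a statistic, up to factors bounded in probability. That precision does not separate the limits found below.

In approximate Bayesian computation the tolerance plays the role of $\varepsilon_n$. Normal limits for small tolerances (Frazier et al., 2018; Li and Fearnhead, 2018) take a local form of the central limit theorem as an assumption. Theorem 2 identifies the scales at which the conditional approximation (2) holds for equation (1).

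For linear statistics, local limit theory separates lattice from nonlattice variables (Stone, 1965). Finer results depend on how well the weights can be approximated by rationals (Breuillard, 2005; Bobkov, 2018), and Dolgopyat and Fernando (2023) describe the error for generic weights by random lattices. It is also elementary that a sum of integers with rationally independent weights determines those integers. Theorem 1 needs no such independence, and the weights at $\beta_0$ may all be integers. A related idea is the recovery of an integer polynomial from an approximate root (Kannan, Lenstra and Lovász, 1988).

Our main tool is the nondivergence estimate of Kleinbock and Margulis (1998). Shrinking pieces of curves in the space of lattices were studied by Shah and Yang (2023). Condition (B) is a local relative of the rank conditions of Aka et al. (2018). These results concern a continuously distributed parameter, whereas $\hat\beta$ is discrete and is computed from the very lattice point we wish to recover. Lemma 2 bridges this gap by an induction over scales.

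## 3 RELATION TO THE COST FUNCTION

A model $M\subset\{1,\dots,p\}$ has parameter space $\Theta_M=\{\beta:\beta_j=0\text{ for }j\notin M\}$. We call it *correct* if $\beta_0\in\Theta_M$. To define its marginal probability we need a law $P_\beta$ for $Y_1$, with mean $\mu(\beta)$, and a prior.

**Condition (C).** The priors are supported in a compact neighborhood $\Theta$ of $\beta_0$. On $\Theta$, the moments $E_\beta|Y_1|^{p+2}$ are bounded, and $A(\beta_0)\{\mu(\beta)-\mu(\beta_0)\}\ne0$ for $\beta\ne\beta_0$. Each $P_\beta(y)$ is continuous in $\beta$. Model $M$ has a bounded prior density $\pi_M$ on $\Theta_M$, continuous and positive at $\beta_0$ if $M$ is correct.

Let $P(\tilde\beta\mid M)$ be the marginal probability of the reported value, and let $\mathrm{PBF}_{12}=P(\tilde\beta\mid M_1)/P(\tilde\beta\mid M_2)$. With $\hat V$ any consistent estimate of $V$, the cost is
$$C(M)=W(M)+d_M\log n,\qquad W(M)=n\min_{\beta\in\Theta_M}(\hat\beta-\beta)^T\hat V^{-1}(\hat\beta-\beta).$$
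Define also the constant
$$c(M)=\log\det\{(V^{-1})_{MM}/2\pi\}-2\log\pi_M(\beta_0),\qquad c(\emptyset)=0.$$

The optimal weights $D^T\Sigma^{-1}$ give an estimator $\hat\beta_*$ with asymptotic variance $V_*=(D^T\Sigma^{-1}D)^{-1}$. Its standardized error is $X_*+o_p(1)$, where $X_*=V_*D^T\Sigma^{-1}U$. Let $W_*$, $C_*$ and $c_*$ be the corresponding quantities for this estimator.

**Theorem 3 (Partial Bayes Factors).** *Assume (A), (B) and (C), and let $M_1$ and $M_2$ be correct.*

*(i) If $n^{-(r+1)/2}\prec\varepsilon_n\prec n^{-1/2}$, then*
$$-2\log\mathrm{PBF}_{12}=C(M_1)-C(M_2)+c(M_1)-c(M_2)+o_p(1).$$

*(ii) If $\varepsilon_n\prec n^{-(m+p)/(2p)}$, then*
$$-2\log\mathrm{PBF}_{12}=C_*(M_1)-C_*(M_2)+c_*(M_1)-c_*(M_2)+o_p(1).$$

*In both cases the partial Bayes factor of an incorrect model against any correct one tends to zero in probability.*

The weights actually used do not appear in (ii). For correct models $W_*-W$ is bounded in probability, so (ii) is compatible with the $O(1)$ remainder in Proposition 1 of Jiang and Liu (2002). However, $W$ is then itself of that order, and it is the only part of the cost that depends on the data. Theorem 3 shows that this part is right for a suitably rounded estimate, and in general wrong for the unrounded one.

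When $r<m/p$ there is a range between the thresholds. We describe its first part for a one-parameter test with integer weights under the null hypothesis.

**Proposition 1 (An Intermediate Limit).** *Assume (A) and (C), with $p=1$ and $\beta_0=0$. Suppose that $A(0)$ has coprime integer entries and that $A'(0)$ is not a multiple of it. Let $a=A'(0)-\kappa A(0)$, where $\kappa$ is chosen so that $a\Sigma A(0)^T=0$. Put $T=aU$, $\sigma^2=a\Sigma a^T$ and $\gamma=aD$. If $n^{-3/2}\prec\varepsilon_n\prec n^{-1}$, then*
$$\sqrt n\,\frac{P(\tilde\beta\mid\{1\})}{P(\tilde\beta\mid\emptyset)}=\pi_{\{1\}}(0)\int\frac{\phi_V(X-t)}{\phi_V(X)}\,\frac{\sum_{k\in\mathbb Z}\phi_{\sigma^2}(T-\gamma t+k/X)}{\sum_{k\in\mathbb Z}\phi_{\sigma^2}(T+k/X)}\,dt+o_p(1).$$

In this range the extra digits reveal a second statistic $T$, but only modulo $1/X$.

## 4 CHECKING THE CONDITIONS

The definitions in Section 2 range over many subspaces. In the following cases they reduce to simple checks.

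**Proposition 2 (Curvature and the Index).** *Assume (A).*

*(i) We have $1\le r\le m/p$. If the row space of $A(\beta_0)$ contains a nonzero integer vector, then $r=1$. If $A(\beta_0)Z$ is nonsingular for every integer $m\times p$ matrix $Z$ of rank $p$, then $r=m/p$.*

*(ii) Suppose that $L=m/p$ is an integer. If, for some direction $v$, the matrices $A(\beta_0),\partial_vA(\beta_0),\dots,\partial_v^{L-1}A(\beta_0)$ stack to a nonsingular matrix, then (B) holds.*

*(iii) If $p=1$ and the condition in (ii) holds, then $r$ is the least $j\ge1$ for which the span of $A(\beta_0),\dots,A^{(j-1)}(\beta_0)$ is rational.*

Thus $r$ refines the usual distinction between lattice and nonlattice statistics. When $r=m/p$ the two thresholds coincide.

## 5 EXAMPLES

### 5.1 A Trend in Repeated Counts

In the example of the Introduction, $A(b)=(je^{-bj})_{j\le m}$. Conditions (A) and (C) hold for priors as in (C). The derivatives of $A$ form a rescaled Vandermonde matrix, so (B) holds at every $\beta_0$.

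If $e^{\beta_0}$ is rational, then $r=1$. Otherwise, stack the derivatives of orders $0,\dots,k-1$ for some $k<m$. The minors on columns $\{1,\dots,k\}$ and $\{1,\dots,k-1,k+1\}$ have a ratio that is a nonzero rational multiple of $e^{\beta_0}$. The span is therefore not rational, and $r=m$.

Take $m=4$, $\beta_0=0$ and $\operatorname{var}\theta_i=2$. Then $V=23/90$ and $V_*=9/70$, so the unrounded estimate carries about twice the information suggested by its standard error. Table 1 shows the mechanism for $m=2$ and $n=100$, where estimates that agree to three decimals correspond to quite different values of $W_*$.

### 5.2 Log-Linear Regression with Overdispersion

Let $\mu_j(\beta)=\exp(o_j+\xi_j^T\beta)$, with offsets $o_j$ and covariate vectors $\xi_j$ whose first entry is 1. Use the working variance $\mu+\tau\mu^2$ with a fixed $\tau>0$. The columns of $A(b)$ are $\xi_jf(o_j+\xi_j^Tb)$, where $f(\eta)=1/(1+\tau e^\eta)$. Suppose that $m/p\ge2$ is an integer, and fix any $\beta_0$, possibly with zero entries.

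Differentiation along the intercept replaces $f$ by $f^{(l)}$, which is a polynomial of degree $l+1$ in $f$. Hence the products of the $f^{(l)}(\eta)$ with the entries of $\xi$ are linearly independent functions of $(\eta,\xi)$. The determinant in Proposition 2(ii) is therefore a nonzero analytic function of the design.

The same is true of each $\det\{A(\beta_0)Z\}$ in Proposition 2(i), because $A(\beta_0)$ ranges over an open set as the design varies. For almost every choice of offsets and covariates, (B) thus holds with $r=m/p$. There is then a single threshold, at $n^{-(m+p)/(2p)}$.

## 6 DISCUSSION

For the equations considered here, a partial posterior is not specified until the precision of the estimate is given. The interpretation of the cost function is secure for $n^{-1}\prec\varepsilon_n\prec n^{-1/2}$, even without (B) (Remark 1). Under (B), a sufficiently precise report discloses all the totals, which is also relevant when estimates are released in place of confidential tables.

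Condition (B) excludes constant weights, as in the ordinary Poisson score equation, and requires $m\ge2p$. We have not treated continuous random covariates, estimated working correlations, or nuisance parameters outside $\beta$. The limits at the critical rates, and between the thresholds beyond Proposition 1, remain to be found.

## APPENDIX: PROOFS OF THE THEOREMS

Write $q=\sqrt n$. We use the coordinates $s=n\mu(\beta_0)+qu$ and $b=\beta_0+x/q$, and denote by $\hat b(s)$ the root of $\Psi_s$ near $\beta_0$. The estimates below hold for large $n$, uniformly over bounded $u$ and $x$. The constants $c,C>0$ may depend on those bounds.

We have $q\{\hat b(s)-\beta_0\}=Ju+O(1/q)$ and $\nabla_b\Psi_s=-nH+O(q)$. Therefore
$$\Psi_s(b)=\{nH+O(q)\}\{\hat b(s)-b\}. \tag{4}$$
For $R=R_n\ge1$, define a norm on $\mathbb R^m$ by
$$\|y\|_{b,R}^2=q^{-2}\{|y|^2+R^2|A(b)y|^2\}.$$
Let $\lambda(b,R)$ and $\delta(b,R)$ be the least lengths of a nonzero integer vector in this norm and in its dual norm, respectively. The unit ball has volume of order $q^mR^{-p}$.

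Since $\Psi_s(b)-\Psi_{s'}(b)=A(b)(s-s')$, equation (4) gives
$$|\hat b(s)-\hat b(s')|=O\{1/(qR)\}\quad\Longrightarrow\quad\|s-s'\|_{\hat b(s),R}=O(1). \tag{5}$$
Changing $A(b)$ by $O(1/R)$ changes the norm by a bounded factor. In particular,
$$|b-b'|=O(1/R)\quad\Longrightarrow\quad\lambda(b,R)\asymp\lambda(b',R),\quad\delta(b,R)\asymp\delta(b',R). \tag{6}$$
The extra factor $q$ in (5), compared with (6), drives the proof of Lemma 2.

We use three known facts.

**(F1)** The lattice local limit theorem (Bhattacharya and Ranga Rao, 1976, Section 22) gives $\sup_s|q^mP(S=s)-\phi_\Sigma(u)|\to0$. In particular, $P(S=s)\le Cq^{-m}$.

**(F2)** By Mahler's transference theorem and basis reduction (Cassels, 1959, Chapters V and VIII), $\mathbb Z^m$ has a fundamental parallelepiped of $\|\cdot\|_{b,R}$-diameter at most $C/\delta(b,R)$.

**(F3)** Let $G(x)$, $x\in\mathbb R^p$, be a positive definite $m\times m$ matrix with polynomial entries of degree at most $l$. Let $\mathcal B$ be a ball and $\rho>0$. Suppose that $\sup_{\mathcal B}\det(Z^TGZ)\ge\rho^{2k}$ for every $k$ and every integer $m\times k$ matrix $Z$ of rank $k$. Then, for all $\eta>0$,
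$$\operatorname{Leb}\Big\{x\in\mathcal B:\min_{z\in\mathbb Z^m\setminus0}z^TG(x)z<\eta^2\Big\}\le C(\eta/\rho)^\alpha\operatorname{Leb}(\mathcal B),$$
where $C$ and $\alpha>0$ depend only on $m,p,l$. This is Theorem 5.2 of Kleinbock and Margulis (1998) applied to $G^{1/2}/\rho$. The required goodness of polynomials is in Bernik, Kleinbock and Margulis (2001, Section 3).

Say that $F_n\to\infty$ *in measure* if $\operatorname{Leb}\{|x|\le K:F_n(\beta_0+x/q)\le K\}\to0$ for every $K$.

**Lemma 1** *Assume (A) and (B).*

*(a) If $R\le q^{m/p}$ and $h_n\to\infty$, then $h_n\delta(\cdot,R)\to\infty$ in measure.*

*(b) If $R\prec q^r$, then $\delta(\cdot,R)\to\infty$ in measure.*

*(c) If $q^{m/p}\prec R\le q^{1+m/p}$, then $\lambda(\cdot,R)\to\infty$ in measure.*

*(d) We have $\delta(b,q^r)=O(1)$, uniformly over bounded $x$.*

**Lemma 2** *Each of the three functions in Lemma 1(a)–(c), evaluated at $\hat\beta$, tends to infinity in probability. In particular, $1/\delta(\hat\beta,R)=O_p(1)$ for $R\le q^{m/p}$.*

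**Remark 1** If $R\prec q$, then $\delta(b,R)\ge cq/R\to\infty$ directly. The proofs of Theorems 2(i) and 3(i) therefore apply to $n^{-1}\prec\varepsilon_n\prec n^{-1/2}$ without (B).

**Proof of Lemma 1:**

Replace $A$ by its Taylor polynomial of degree $m$ at $\beta_0$. The error is $O(q^{-m-1})=O(1/R)$, so the norms change by a bounded factor. Condition (B) and the index $r$ are unchanged.

Let $N=I+R^2A(b)^TA(b)$, so that $\det N\asymp R^{2p}$. Let $\mathcal F$ have codimension $j$ and orthonormal basis $O$. By the Cauchy–Binet formula,
$$\det(O^TNO)=\sum_{i=0}^pR^{2i}\Delta_i^2,$$
where $\Delta_i^2$ is the sum of the squared $i\times i$ minors of $A(b)O$, and $\Delta_0=1$.

Let $c_{ik}(\mathcal F)$ be the Euclidean norm of the Taylor coefficients of degree $k$ of these minors. It does not depend on $O$ and is continuous in $\mathcal F$. It vanishes for $k<\omega_i$ and is positive for $k=\omega_i$. All norms on polynomials of bounded degree are equivalent. Hence, for a fixed ball $\mathcal B$ centered at zero and uniformly in $\mathcal F$,
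$$q^jR^{-p}\sup_{x\in\mathcal B}\det(O^TNO)^{1/2}\asymp\Gamma_n(\mathcal F):=\max_{i,k}\,q^{j-k}R^{i-p}c_{ik}(\mathcal F). \tag{7}$$
By (B) and compactness of the Grassmannians, there is a $c>0$ such that every $\mathcal F$ has a pair $(i,k)$ with
$$c_{ik}(\mathcal F)\ge c,\qquad j-k\ge(p-i)m/p. \tag{8}$$

The dual norm has matrix $q^2N^{-1}$. On $\mathcal B$ this is comparable to the polynomial matrix $G=q^2R^{-2p}\operatorname{adj}N$. Let $Z$ be an integer $m\times j$ matrix of rank $j$, and put $|Z|=\det(Z^TZ)^{1/2}\ge1$. Take $\mathcal F$ to be the orthogonal complement of its columns. Jacobi's identity for complementary minors gives
$$\det(Z^TN^{-1}Z)=|Z|^2\det(O^TNO)/\det N.$$
By (7),
$$\sup_{\mathcal B}\det(Z^TGZ)^{1/2}\asymp|Z|\,\Gamma_n(\mathcal F). \tag{9}$$

(a) By (8), $\Gamma_n\ge c$ on all subspaces. Apply (F3) with a constant $\rho$.

(b) Fix a rational $\mathcal F\ne\mathbb R^m$. Either $g_p\ge1$, or $g_i\ge(p-i)r$ for some $i<p$. In both cases $\Gamma_n(\mathcal F)\to\infty$. Only finitely many $\mathcal F$ arise from matrices with $|Z|$ below a given bound, because the maximal minors of such $Z$ are bounded integers. Also $\Gamma_n\ge c$ on all subspaces, since $r\le r(\{0\})=m/p$. The infimum of (9) over $Z$ therefore diverges, and (F3) applies with $\rho\to\infty$.

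(c) Now take $G=q^{-2}N$, and let $\mathcal F$ be the column space of $Z$, of codimension $j<m$. By (7),
$$\sup_{\mathcal B}\det(Z^TGZ)^{1/2}\asymp|Z|\,q^{-m}R^p\,\Gamma_n(\mathcal F).$$
By (8), the right side is at least $c(R/q^{m/p})^i$. Here $i\ge1$, because $i=0$ in (8) would require $j=m$. Again (F3) applies with $\rho\to\infty$.

(d) Take a rational $\mathcal F$ attaining $r$. Then $g_i\le(p-i)r$ for all $i\le p$, so $\Gamma_n(\mathcal F)=O(1)$ when $R=q^r$. By (9), the lattice $\mathcal F^\perp\cap\mathbb Z^m$ has bounded covolume in the dual norm. Minkowski's theorem provides a nonzero vector of bounded length. $\square$

**Proof of Lemma 2:**

Call a sequence $R'\ge1$ *regular* if $P(X\in\mathcal E_n)\to0$ whenever $\mathcal E_n$ is a union of cubes from the grid of mesh $1/R'$ and $\operatorname{Leb}(\mathcal E_n)\to0$. The constant sequence 1 is regular, because such sets are then eventually empty.

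*Step 1. If $R'$ is regular, the lemma holds for $R\le qR'$.* Let $F_n$ be the function in question. On a cube of side $1/R'$ in $x$, the point $b$ varies by $O(1/R)$. By (6), $F_n$ varies by a bounded factor. The cubes meeting $\{|x|\le K,\ F_n\le K\}$ thus lie in a set of the same form with a larger constant. Their total measure tends to zero by Lemma 1, and so does their probability. As $X$ is tight, $F_n(\hat\beta)\to\infty$ in probability.

*Step 2. If $1/\delta(\hat\beta,R)=O_p(1)$, then $R$ is regular.* Consider the totals with $|u|\le K$ and $\delta(\hat b(s),R)\ge\eta$ whose value of $X$ falls in a given cube of side $1/R$. If there are any, fix one and use its root to define the norm. By (5), all of them lie in a ball of bounded radius.

Attach to each the parallelepiped from (F2), and compare volumes. There are at most $C_{K,\eta}q^mR^{-p}$ of these totals, so by (F1) their probability is at most $C_{K,\eta}R^{-p}$. Summing over cubes,
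$$P(X\in\mathcal E_n)\le P(|U|>K)+P\{\delta(\hat\beta,R)<\eta\}+C_{K,\eta}\operatorname{Leb}(\mathcal E_n).$$
Let $n\to\infty$, and then $K\to\infty$ and $\eta\to0$.

Alternating the two steps shows that $q^{\min(k,\,m/p)}$ is regular for $k=1,2,\dots$. In particular $q^{m/p}$ is regular. A last application of Step 1 covers every $R\le q^{1+m/p}$. $\square$

**Proof of Theorem 1:**

Let $R=\min\{1/(q\varepsilon_n),\,q^{1+m/p}\}$, so that $R\succ q^{m/p}$. By construction,
$$|\hat S-n\mu(\tilde\beta)|\le|S-n\mu(\tilde\beta)|=O_p(q).$$
Both totals are therefore within $O_p(q)$ of $n\mu(\beta_0)$. Their roots differ by at most $\sqrt p\,\varepsilon_n$, so (5) gives $\|\hat S-S\|_{\hat\beta,R}=O_p(1)$. But $\lambda(\hat\beta,R)\to\infty$ in probability by Lemma 2. Hence $P(\hat S=S)\to1$.

If $\varepsilon_n\succ q^{-1-m/p}$, only $o(q^m)$ rounding cells meet $\{|x|\le K\}$. A function of $\tilde\beta$ names one total for each cell, and each total has probability $O(q^{-m})$. Tightness of $X$ finishes the proof. $\square$

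**Proof of Theorem 2:**

(i) Let $R=1/(q\varepsilon_n)$, so that $1\prec R\prec q^r$. By Lemma 2 and (6), there is $h_n\to\infty$ with $P\{\delta(\tilde\beta,R)\ge h_n\}\to1$. Call a grid point $b$ *good* if $|x|\le K$ and $\delta(b,R)\ge h_n$.

Fix a continuous $f$ with compact support. For a good $b$, define the affine function
$$w(s)=(n\varepsilon_nH)^{-1}\Psi_s(b)=R(J_bu-x_b),$$
where $J_b=J+O(1/q)$ and $x_b=x+O(1/q)$. By (4), on the support of $f$ the event that $\hat b(s)$ rounds to $b$ lies between the two events $w(s)\in\{1\pm o(1)\}[-\frac12,\frac12]^p$.

Tile $\mathbb R^m$ with the parallelepipeds of (F2). Both $u$ and $w$ vary by $O(1/h_n)$ on a tile. For bounded $u$, a constraint $w\in\mathcal Q$ defines a set of $u$-volume at most $CR^{-p}\operatorname{Leb}(\mathcal Q)$. Thus $O(q^mR^{-p})$ tiles are involved, and only $o(q^mR^{-p})$ of them are near the boundary of the cube. By (F1) and uniform continuity,
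$$\begin{aligned}E\{f(U)1(\tilde\beta=b)\}&=\int\phi_\Sigma(u)f(u)\,1\{w\in[-\tfrac12,\tfrac12]^p\}\,du+o(R^{-p})\\&=R^{-p}\{\phi_V(x)\nu_x(f)+o(1)\},\end{aligned}$$
uniformly over good $b$. There are $O(R^p)$ good points, so
$$\sum_{b\text{ good}}\left|E\{f(U)1(\tilde\beta=b)\}-R^{-p}\phi_V(x)\nu_x(f)\right|\to0. \tag{10}$$
A cutoff extends (10) to every bounded continuous $f$, because $U$ and the family $\{\nu_x:|x|\le K\}$ are tight.

For large $K$ the good points carry probability arbitrarily close to one. Using (10) for $f$ and for the constant 1 gives (2). The case $f=1$ also gives (3), since the normal masses in (3) sum to $1+o(1)$.

(ii) Suppose that (2) holds. The conditional characteristic function of $U$ given $\tilde\beta$ has Lipschitz constant $E(|U|\mid\tilde\beta)=O_p(1)$. It therefore approaches that of $\nu_X$ uniformly on compact sets, in probability. The kernel of the covariance matrix of $\nu_x$ is the row space of $A(\beta_0)$. Hence, uniformly over bounded $\zeta$ with $A(\tilde\beta)\zeta=0$,
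$$|E(e^{2\pi i\zeta^TU}\mid\tilde\beta)|\le e^{-c|\zeta|^2}+o_p(1). \tag{11}$$
If $r=m/p$, this contradicts Theorem 1.

Let $r<m/p$, and work on the event $|\tilde\beta-\beta_0|\le K/q$ with $K$ large. Any vector $z$ can be written as $z=A(\tilde\beta)^Tk+\zeta/q$, with $k\in\mathbb R^p$ and $A(\tilde\beta)\zeta=0$. Its dual norm at $(\tilde\beta,R)$ is comparable to $|\zeta|+q|k|/R$. By Lemma 1(d), we can choose a nonzero integer $z$, as a function of $\tilde\beta$, with $|\zeta|\le C$ and $|k|\le Cq^{r-1}$.

Take $R=q^{\min(m/p,\,r+1)}$. Then $\varepsilon_n\prec1/R$, so Lemma 2 and (6) give $1/\delta(\tilde\beta,R)=O_p(1)$. Since $q|k|/R\to0$, it follows that $|\zeta|$ is bounded away from zero in probability.

On the other hand,
$$z^TS=k^T\Psi_S(\tilde\beta)+\zeta^TU+(\text{a function of }\tilde\beta).$$
The left side is an integer. By (4), the first term on the right is $O_p(q^{r+1}\varepsilon_n)=o_p(1)$. So the left side of (11) tends to one in probability on our event, which is a contradiction. $\square$

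**Proof of Theorem 3:**

Let $P_t$ denote probability under $\beta_0+t/q$. Let $\Lambda_t=P_t(\tilde\beta)/P_0(\tilde\beta)$ be the likelihood ratio of the reported value, and put $\ell_t(u)=\phi_\Sigma(u-Dt)/\phi_\Sigma(u)$. Using $JD=I$, define
$$\Lambda^\circ_t=\begin{cases}\nu_X(\ell_t)=\phi_V(X-t)/\phi_V(X)&\text{in case (i)},\\ \ell_t(U)=\phi_{V_*}(X_*-t)/\phi_{V_*}(X_*)&\text{in case (ii)}.\end{cases}$$
Let $\mathcal E=\{|U|\le K\}$. On this event $|\tilde\beta-\beta_0|\le C/q$.

*Step 1: fixed $t$.* By (C), the characteristic function of $Y_1$ under $P_t$ converges uniformly to that under $P_0$. The covariance converges, and the third moments are bounded. The Fourier proof of (F1) thus applies and gives
$$\sup_s|q^mP_t(S=s)-\phi_\Sigma(u-Dt)|\to0.$$
For a continuous cutoff $0\le\chi\le1$ with compact support,
$$\begin{aligned}E_0\left|\Lambda_t-E_0\{(\chi\ell_t)(U)\mid\tilde\beta\}\right|&\le\sum_s|P_t(S=s)-(\chi\ell_t)(u)P_0(S=s)|\\&\to\int\{1-\chi(u)\}\phi_\Sigma(u-Dt)\,du .\end{aligned}$$
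In case (i) the conditional expectation is $\nu_X(\chi\ell_t)+o_p(1)$, by Theorem 2. In case (ii) it is $(\chi\ell_t)(U)+o_p(1)$, by Theorem 1. These errors are bounded. As $\chi\uparrow1$, the main terms converge to $\Lambda^\circ_t$ uniformly on $\mathcal E$, by Dini's theorem. Hence $E_0(|\Lambda_t-\Lambda^\circ_t|1_{\mathcal E})\to0$.

*Step 2: domination.* Condition (C) and the nonsingularity of $H$ give
$$|A(\beta_0)\{\mu(\beta)-\mu(\beta_0)\}|\ge c|\beta-\beta_0|\quad\text{on }\Theta.$$
Let $\beta=\beta_0+t/q\in\Theta$. If (1) has a root within $C/q$ of $\beta_0$, it follows that $q|S/n-\mu(\beta)|\ge c|t|-C$. The Marcinkiewicz–Zygmund and Markov inequalities now yield
$$E_0(\Lambda_t1_{\mathcal E})\le P_t(|\tilde\beta-\beta_0|\le C/q)\le C(1+|t|)^{-p-2}. \tag{12}$$
Also $\Lambda^\circ_t1_{\mathcal E}\le Ce^{-c|t|^2}$.

*Step 3: integration.* For a correct $M$, apply dominated convergence and then let $K\to\infty$. This gives
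$$q^{d_M}\frac{P(\tilde\beta\mid M)}{P_0(\tilde\beta)}=\int_{\Theta_M}\Lambda_t\,\pi_M(\beta_0+t/q)\,dt=\pi_M(\beta_0)\int_{\Theta_M}\Lambda^\circ_t\,dt+o_p(1). \tag{13}$$
In case (i), minus twice the logarithm of the right side is
$$W(M)+c(M)-X^TV^{-1}X+o_p(1).$$
The term $X^TV^{-1}X$ cancels between models. Case (ii) is the same with starred quantities.

For an incorrect model, $|t|\ge cq$ throughout the support of its prior. Then (12) gives $P(\tilde\beta\mid M)/P_0(\tilde\beta)=O_p(q^{-p-2})$, which is negligible compared with (13). $\square$

**Proof of Proposition 1:**

Let $R=1/(q\varepsilon_n)$, and take a grid point $b$ with $1/K\le|x|\le K$. Write $A(b)=A(0)+(x/q)a_b$, where $a_b=A'(0)+O(1/q)$. Then
$$\Psi_s(b)=A(0)s+x\,a_bu+c_b,\qquad c_b=-nA(0)\mu(0)-qHx+O(1),$$
where $c_b$ does not depend on $s$. By (4), the total $s$ is reported as $b$ when $|\Psi_s(b)|\le\{1+o(1)\}|H|n\varepsilon_n/2$.

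Split the totals with bounded $u$ according to the integer $k=-A(0)s$. Only boundedly many $k$ occur, all with $k=c_b+O(1)$. For each of them the totals lie in a coset of a fixed lattice of rank $m-1$, of mesh $O(1/q)$ in $u$. Within this coset, $a_bu$ is confined to an interval of length $\{1+o(1)\}|H|n\varepsilon_n/|x|$. This length tends to zero and is of larger order than the mesh.

On the resulting slab,
$$Ju=x+o(1),\qquad au=\tau_b+k/x+o(1),\qquad\text{where }\tau_b=-c_b/x-\kappa Hx .$$
Let $\nu_{x,\tau}$ be the law of $U^\circ$ given that the independent variables $JU^\circ$ and $aU^\circ$ equal $x$ and $\tau$. The entries of $A(0)$ are coprime, so the values of $A(0)u$ have spacing $1/q$. For continuous $f$ with compact support, (F1) and a Riemann sum on each slab give
$$E\{f(U)1(\tilde\beta=b)\}=\frac{\phi_V(x)}{R|x|}\sum_k\phi_{\sigma^2}(\tau_b+k/x)\,\nu_{x,\tau_b+k/x}(f)+o(1/R),$$
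uniformly in $b$.

Sum over $b$ and remove the cutoff as in (10). The series is continuous in $(x,\tau_b)$ and has period $1/x$ in $\tau_b$, and $T$ agrees with $\tau_b$ modulo $1/x$ up to $o_p(1)$. Hence, for bounded continuous $f$,
$$E\{f(U)\mid\tilde\beta\}=\frac{\sum_k\phi_{\sigma^2}(T+k/X)\,\nu_{X,T+k/X}(f)}{\sum_k\phi_{\sigma^2}(T+k/X)}+o_p(1).$$
Moreover,
$$\nu_{x,\tau}(\ell_t)=\frac{\phi_V(x-t)\,\phi_{\sigma^2}(\tau-\gamma t)}{\phi_V(x)\,\phi_{\sigma^2}(\tau)} .$$
Repeat the proof of Theorem 3, with $\Lambda^\circ_t$ equal to the stated integrand and with $|X|\ge1/K$ added to $\mathcal E$. The ratio of series is bounded on $\mathcal E$, uniformly in $t$, so the same domination applies. Equation (13) is then the assertion. $\square$

**Proof of Proposition 2:**

(i) We have $r(\{0\})=m/p$. Let $\mathcal F$ be rational of codimension $j\ge1$, and let $i$ be the rank of $A(\beta_0)$ on $\mathcal F$. Then $g_i=j$ and $p-i\le j$. If $i=p$, then $r(\mathcal F)=\infty$. Otherwise $r(\mathcal F)\ge j/(p-i)\ge1$.

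Under the last hypothesis, $i<p$ forces $i=m-j$, so this bound becomes $(m-i)/(p-i)\ge m/p$. If instead the row space contains a nonzero integer vector $z$, take $\mathcal F=z^\perp$. Then $g_p\le0$ and every $g_i\le1$, so $r(\mathcal F)\le1$.

(ii) Let $\mathcal F$ have codimension $j$. Regard $A(\beta_0+hv)O$ as a matrix of formal power series in $h$, and let $e_1\le\dots\le e_p\le\infty$ be the exponents in its Smith normal form. Restriction to a line cannot lower an order of vanishing, so $\omega_i\le e_1+\dots+e_i$.

By hypothesis, the map $y\mapsto A(\beta_0+hv)y\bmod h^L$ is a linear isomorphism from $\mathbb R^m$ onto $(\mathbb R[h]/h^L)^p$. The image of $\mathcal F$ has codimension $j$. The submodule generated by this image has codimension $\sum_l\min(e_l,L)$, which is therefore at most $j$. Taking $i$ to be the number of exponents below $L$ gives $\omega_i+(p-i)L\le j$, which is (B).

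(iii) For $\mathcal F$ of codimension $j$, the value $r(\mathcal F)$ is finite exactly when $\omega_1\ge j$, and it then equals $j$. The inequality $\omega_1\ge j$ says that $\mathcal F$ is annihilated by $A(\beta_0),\dots,A^{(j-1)}(\beta_0)$. These $j$ vectors are independent, so $\mathcal F^\perp$ is their span. Finally, $\mathcal F$ is rational if and only if $\mathcal F^\perp$ is. $\square$

**Table 1:** Repeated counts with $m=2$, $n=100$, $\beta_0=0$ and $\operatorname{var}\theta_i=2$. The Wald statistics for no trend are computed as $W=X^2/V$ and $W_*=X_*^2/V_*$, with $V=23/25$ and $V_*=5/7$.

| $(S_1,S_2)$ | $\hat\beta$ | $W$ | $W_*$ |
|---|---|---|---|
| (125, 90) | 0.01040 | 0.01 | 1.21 |
| (105, 100) | 0.00999 | 0.01 | 0.01 |
| (85, 110) | 0.00961 | 0.01 | 0.86 |
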